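\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\br}{\mathbf{br}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Stochastic Approximation on Lattices, Logit Choice and Supermodular Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random points in a compact sublattice of $\R^k$, each drawn from a Gibbs law that depends on the empirical measure of the past. When the interaction is supermodular, we prove that the empirical measure converges almost surely to one of finitely many equilibria, none of which is linearly unstable. No irreducibility is assumed. It follows that \emph{logit fictitious play} converges in every supermodular game with continuous payoffs on such lattices. Actions may be multidimensional and continuous, and complementarities need not be strict. We then show that this property characterizes the logit rule. For every other regular law of i.i.d.\ payoff shocks, including the Gaussian, there is a two-player strictly supermodular game with two-dimensional actions in which stochastic fictitious play diverges with probability one.
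\end{abstract}

\noindent\textbf{MSC2020 Subject classification:} 62L20, 37C65, 60E15, 91A26.

\section{Introduction}

Let $A$ be a compact sublattice of $\R^k$, $\lambda$ a probability measure on $A$, and $W:A\times A^r\to\R$ a continuous function. To a probability measure $x$ on $A$ we associate a potential and a density,
\[
\pi(a,x)=\int W(a,b)\,x^{\otimes r}(db),\qquad
L(x)=\frac{\exp\pi(\cdot,x)}{\int\exp\pi(a,x)\,\lambda(da)} .
\]
We are interested in the $A$-valued process $(X_n)_{n\ge1}$ defined by an arbitrary law for $X_1$ and by
\begin{equation}\label{eq:process}
\P(X_{n+1}\in da\mid X_1,\dots,X_n)=L(\bar x_n)(a)\,\lambda(da),\qquad
\bar x_n=\frac1n\sum_{s=1}^n\delta_{X_s}.
\end{equation}
The word \emph{increasing} is always meant in the weak sense, for the coordinatewise order. Our standing assumptions are the following.

\begin{hypothesis}\label{H}
\begin{itemize}
\item[(i)] $\lambda$ is the normalized restriction to $A$ of a product of $k$ finite Borel measures on $\R$, and its support is $A$.
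\item[(ii)] $W(a\vee a',b)+W(a\wedge a',b)\ge W(a,b)+W(a',b)$ for all $a,a',b$.
\item[(iii)] If $a\le a'$, then $b\mapsto W(a',b)-W(a,b)$ is increasing.
\end{itemize}
\end{hypothesis}

Condition (i) covers the uniform law on any finite sublattice, the Lebesgue measure on any sublattice that is the closure of its interior, and products of these. The sequence $(\bar x_n)$ is a measure-valued stochastic approximation of
\begin{equation}\label{eq:ode}
\dot x=F(x):=L(x)-x .
\end{equation}

The main example is the logit version of the \emph{stochastic fictitious play} of Fudenberg and Kreps (1993). Hofbauer and Sandholm (2002) found that its mean dynamics is cooperative in supermodular games, and conjectured almost sure convergence. Bena\"im and Faure (2012) proved the conjecture, building on Hirsch (1999) and Bena\"im (2000). They showed that, for every regular law of the payoff shocks, the limit set is an ordered arc of equilibria, and that it is a single point in the analytic case.

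Their theorem concerns finite, totally ordered action sets and strict complementarities. In the supermodular games of Topkis (1979) and Milgrom and Roberts (1990), actions range over lattices and complementarities are weak. This generality is needed as soon as a firm sets several prices or chooses several complementary investments. For continuous actions, convergence of logit learning is known in zero-sum games (Perkins and Leslie, 2014) and, for a related algorithm, in potential games (Perkins, Mertikopoulos and Leslie, 2017). Lahkar, Mukherjee and Roy (2023) study the deterministic logit dynamic in supermodular population games with a scalar continuous action. We know of no almost sure convergence theorem for stochastic fictitious play in supermodular games with multidimensional or continuous actions.

The paper has three results. The first is that, under Hypothesis~\ref{H} alone, $\bar x_n$ converges almost surely to an equilibrium that is not linearly unstable (Theorem~\ref{th:main}). The second is its consequence for games: logit fictitious play converges almost surely in every supermodular game with continuous payoffs on compact Euclidean sublattices (Theorem~\ref{th:games}). The third is that, for multidimensional actions, convergence depends on the law of the shocks. Among regular i.i.d.\ shocks, it holds in all supermodular games \emph{if and only if} the shocks are Gumbel, that is, if and only if choice is logit (Theorem~\ref{th:gumbel}).

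There are two difficulties in the convergence proof. The state space is infinite dimensional and ordered by multivariate stochastic dominance, so that strong positivity of the linearized flow has to be established. We obtain it from a quantitative FKG inequality (Section~\ref{sec:back}). Moreover the system may be reducible. One group of coordinates is then driven by another, whose distance to its limit can be far larger than the noise. In Section~\ref{sec:nonconv} we therefore replace the invariant manifolds used by Pemantle (1990) and by Bena\"im and Faure with a comparison of many tilted copies of the process, all sharing the same driving coordinates. Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:games} treats games. Two proofs are deferred to the appendix.

\section{Background, Notation and Hypotheses}\label{sec:back}

After rescaling and deleting constant coordinates, we assume that $A\subset[0,1]^k$ and that no coordinate is constant on $A$. The least element of a lattice is denoted $o$. We identify a density with the measure it defines, and write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^\infty(\lambda)$ and $L^1(\lambda)$. The letters $c,C$ denote positive constants depending only on $(A,\lambda,W)$.

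Fix $R\ge2$ such that $2/R\le L(x)\le R/2$ for every probability measure $x$, and let
\[
\mathcal D=\Big\{x\in L^\infty(\lambda):\ \int x\,d\lambda=1,\ \ 1/R\le x\le R\Big\}.
\]
The map $L$ is continuous from the probability measures, with the weak topology, into $C(A)$. Its range is therefore compact. The same formula defines a real analytic map on $L^\infty(\lambda)$, with
\begin{equation}\label{eq:DL}
DL(x)v=L(x)\Big(h-\int hL(x)\,d\lambda\Big),\quad
h(a)=\sum_{j=1}^r\int W(a,b)\,v(b_j)\prod_{j'\ne j}x(b_{j'})\,\lambda^{\otimes r}(db).
\end{equation}
By Ascoli's theorem $DL(x)$ is a compact operator. For $x,y\in\mathcal D$,
\begin{equation}\label{eq:lip}
\|DL(x)v\|\le C\|v\|_1,\qquad \|L(x)-L(y)\|\le C\|x-y\|_1 .
\end{equation}
Equation \eqref{eq:ode} generates a smooth semiflow $\Phi$ that leaves the convex set $\mathcal D$ positively invariant. An \emph{equilibrium} is a fixed point $p$ of $L$. It is \emph{linearly unstable} if $DF(p)$ has an eigenvalue with positive real part.

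\subsection{A smoothed process and the limit set theorem}

The measure $\bar x_n$ need not have a density, so we replace it by a nearby element of $\mathcal D$. We also allow a deterministic \emph{tilt}. Let $(\tau_n)$ be bounded Borel functions with $\int\tau_n\,d\lambda=0$ and $\|\tau_n\|\le1/(2R)$, and suppose that the conditional density of $X_{n+1}$ is $L(\bar x_n)+\tau_n$. The process \eqref{eq:process} is the case $\tau=0$. Set
\begin{equation}\label{eq:smooth}
\tilde x_n=\frac1n\Big(1+\sum_{s=1}^{n-1}\big(L(\bar x_s)+\tau_s\big)\Big),\qquad
y_n=\frac1n\Big(1+\sum_{s=1}^{n-1}\big(L(\tilde x_s)+\tau_s\big)\Big).
\end{equation}
Let $t_n=\sum_{s\le n}1/s$, and let $Y$ be the piecewise affine curve with $Y(t_n)=y_n$. Note that $Y(t)+v\in\mathcal D$ whenever $\int v\,d\lambda=0$ and $\|v\|\le1/(2R)$.

\begin{lemma}\label{lem:noise}
On $(t_n,t_{n+1})$ we have $\dot Y=F(Y)+\tau_n+\zeta(t)$, where
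\[
\E\sup_{t\ge t_n}\|\zeta(t)\|+\E\sup_{s\ge n}\|\tilde x_s-y_s\|_1\le Cn^{-1/2}.
\]
The constant does not depend on the tilt.
\end{lemma}

The proof is in the appendix.

Take $\tau=0$. Then $Y$ stays in the closed convex hull of a compact set, and $\zeta(t)\to0$ almost surely. By Gronwall's lemma, $Y$ is almost surely a precompact \emph{asymptotic pseudotrajectory}: for each $T$,
\[
\sup_{0\le s\le T}\|Y(t+s)-\Phi_s(Y(t))\|\to0\qquad(t\to\infty).
\]
Let $\Lambda$ be its limit set. We use the limit set theorem of Bena\"im and Hirsch (1996) in the following form; see Bena\"im (1999, Lemma 5.2, Proposition 5.3 and Theorem 5.7).

\begin{theorem}\label{th:limit}
The limit set $\Lambda$ of a precompact asymptotic pseudotrajectory is compact, and $\Phi_t(\Lambda)=\Lambda$ for $t\ge0$. If $U$ is a nonempty relatively open subset of $\Lambda$ and $\Phi_T(\overline U)\subset U$ for some $T>0$, then $U=\Lambda$.
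\end{theorem}

We also need a standard fact about equilibria in $\Lambda$.

\begin{lemma}\label{lem:backward}
Let $p\in\Lambda$ be an equilibrium, and let $\mathcal B$ be a closed ball centered at $p$ that does not contain $\Lambda$. Then some point of $\Lambda\cap\partial\mathcal B$ has a backward orbit contained in $\Lambda\cap\mathcal B$.
\end{lemma}

\begin{proof}
Take $s_j\to\infty$ with $Y(s_j)\to p$, and let $u_j$ be the first time after $s_j$ at which $Y$ meets $\partial\mathcal B$. Since $p$ is an equilibrium, $u_j-s_j\to\infty$. Along a subsequence, $Y(u_j-i)$ converges for every integer $i\ge0$. The pseudotrajectory property shows that the limits lie on a backward orbit of the required kind.
\end{proof}

\subsection{A correlation inequality}

Call a probability measure $\mu$ on $A$ \emph{log-supermodular} if $d\mu=\exp(\varphi)\,d\lambda$ with $\varphi$ continuous and supermodular. Let $a,a'$ be independent with law $\mu$. For a bounded increasing Borel function $g$, set
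\[
[g]_\mu=\E\big[(g(a')-g(a))\one_{\{a\le a'\}}\big]=\int g\,\rho_\mu\,d\mu,
\qquad
\rho_\mu(z)=\mu\{a\le z\}-\mu\{a\ge z\}.
\]
The first integrand is nonnegative. Hence $[g]_\mu$ changes by a bounded factor when $\mu$ is multiplied by a density bounded above and below. Let
\[
\kappa(\mu)=\min_{1\le i,j\le k}\Cov_\mu(a_i,a_j).
\]

\begin{proposition}\label{prop:fkg}
Let $\mu$ be log-supermodular, and let $g,h$ be bounded increasing Borel functions. Then $\kappa(\mu)\ge0$, and:
\begin{itemize}
\item[(i)] $\E_\mu|g-\E_\mu g|\le2^{k+1}[g]_\mu$;
\item[(ii)] $\Cov_\mu(g,h)\ge k^{-2}\kappa(\mu)\,[g]_\mu[h]_\mu$;
\item[(iii)] if $\kappa(\mu)=0$, the coordinates split into two nonempty groups that are independent under $\mu$.
\end{itemize}
\end{proposition}

The proof is in the appendix. Part (ii) is a quantitative form of the inequality of Fortuin, Kasteleyn and Ginibre (1971), in the spirit of the bound of Talagrand (1996) on the discrete cube. Part (iii) rests on an argument of Newman (1980).

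\subsection{Factors and blocks}

Consider the partitions of the coordinates into groups $f$ such that $A=\prod_fA_f$ and
\[
W(a,b)=W(o,b)+\sum_fW_f(a_f,b),\qquad W_f(a_f,b):=W((a_f,o_{-f}),b)-W(o,b).
\]
The trivial partition is one of them. Fix one with the largest number of groups, and call its groups \emph{factors}. Then $\lambda=\bigotimes\lambda_f$ and $L(x)=\bigotimes L_f(x)$, where $L_f(x)$ is the log-supermodular law on $A_f$ with potential $\int W_f(\cdot,b)\,x^{\otimes r}(db)$.

\begin{lemma}\label{lem:kappa}
For every factor $f$, $\inf_{x\in\mathcal D}\kappa(L_f(x))>0$.
\end{lemma}

\begin{proof}
As a set of measures, $\mathcal D$ is weakly compact, and $\kappa\circ L_f$ is continuous. Suppose that $\kappa(L_f(x))=0$. By Proposition~\ref{prop:fkg}(iii), $L_f(x)$ is a product measure. Its support is then a product $A_f=A'\times A''$, and its continuous potential is a function on $A'$ plus a function on $A''$. Thus, for each $(a',a'')$, the function
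\[
b\mapsto W_f((a',a''),b)-W_f((a',o),b)-W_f((o,a''),b)
\]
has integral zero under $x^{\otimes r}$. It is continuous, and nonnegative by supermodularity. Since $x$ has full support, it vanishes identically. So $f$ can be split, contrary to maximality.
\end{proof}

Draw an arrow $f'\to f$ if $W_f(a_f,b_1,\dots,b_r)$ depends on the $f'$-component of some $b_j$. Loops are allowed. Fix a strongly connected component $B$ of this graph from which no arrow leaves, and let $J$ be the set of the other factors, possibly empty. We call $B$ the \emph{last block}.

The $J$-marginal of $L(x)$ depends only on the $J$-marginal $x_J$ of $x$. Consequently the $J$-components of $(X_n)$ form a process of the form \eqref{eq:process} that satisfies Hypothesis~\ref{H} with fewer coordinates. We call it the \emph{upstream process}. Its smoothed process is the $J$-marginal of $(y_n)$.

\section{Non convergence toward expanding sets}\label{sec:nonconv}

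In this section we assume that $B$ contains at least one arrow.

\subsection{The order and the linearized flow}

Let $E\subset L^\infty(\lambda)$ be the closed subspace of functions whose integral in $a_B$ is zero for almost every $a_J$. Let $\mathcal G$ be the set of bounded Borel functions on $A$ that are increasing in $a_B$. For $v\in E$ write
\[
v\succeq0\quad\text{if}\quad\langle g,v\rangle:=\int gv\,d\lambda\ge0\ \text{ for all }g\in\mathcal G .
\]
This defines a closed convex cone. It is pointed, because $\mathcal G$ contains the indicators of a $\pi$-system generating the Borel sets. The notation $x\succeq y$ means that $x-y\in E$ and $x-y\succeq0$.

For $f\in B$, let $\e_f(a)=\rho_{\lambda_f}(a_f)$, so that
\begin{equation}\label{eq:ef}
\langle g,\e_f\rangle=\iint\big(g(a'_f,a_{-f})-g(a)\big)\one_{\{a_f\le a'_f\}}\,\lambda(da)\,\lambda_f(da'_f).
\end{equation}
Let $h_f^{x,v}$ be the function $h$ of \eqref{eq:DL} with $W$ replaced by $W_f$. Define
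\[
\ell_f(v)=\int h_f^{1,v}\rho_{\lambda_f}\,d\lambda_f,\qquad
\e=\sum_{f\in B}\e_f,\qquad \ell=\sum_{f\in B}\ell_f .
\]
The $\ell_f$ are continuous linear forms on $E$.

\begin{lemma}\label{lem:order}
\begin{itemize}
\item[(i)] $\pm v\preceq2^{k+1}\|v\|\,\e$ for all $v\in E$.
\item[(ii)] For $x\in\mathcal D$, $DL(x)$ maps $E$ into $E$. If $v\succeq0$, then $\ell_f(v)\ge0$ and
\[
DL(x)v\succeq c\sum_{f\in B}\ell_f(v)\,\e_f,\qquad \|DL(x)v\|_1\le C\ell(v).
\]
\item[(iii)] If $f,f'\in B$ and $f'\to f$, then $\ell_f(\e_{f'})>0$. In particular $\ell(\e)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\E_f$ and $\E_B$ denote integration in $a_f$ and in $a_B$. For $g\in\mathcal G$,
\[
|\langle g,v\rangle|\le\|v\|\,\|g-\E_Bg\|_1\le\|v\|\sum_{f\in B}\|g-\E_fg\|_1\le2^{k+1}\|v\|\,\langle g,\e\rangle .
\]
The last step is Proposition~\ref{prop:fkg}(i), applied to $\lambda_f$ for each value of $a_{-f}$.

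(ii) Write $h_f=h_f^{x,v}$. For $v\in E$ and $f\in J$ we have $h_f=0$. Hence
\[
DL(x)v=L(x)\sum_{f\in B}\big(h_f-\E_{L_f(x)}h_f\big)\in E .
\]
Let $v\succeq0$ and $a_f\le a_f'$. In the formula for $h_f(a_f')-h_f(a_f)$, the integral in the variable $b_j$ carrying $v$ is nonnegative, by Hypothesis~\ref{H}(iii). So $h_f$ is increasing, and its increments change by a factor at most $R^{r-1}$ when $x$ is replaced by $1$. It follows that $\ell_f(v)\ge0$ and
\[
c\,\ell_f(v)\le[h_f]_{L_f(x)}\le C\ell_f(v).
\]
Proposition~\ref{prop:fkg}(i) now gives the $L^1$ bound.

For $g\in\mathcal G$, let $g^f$ be its conditional expectation given $a_f$ under the product law $L(x)$. It is increasing, and $[g^f]_{L_f(x)}\ge R^{-2}\langle g,\e_f\rangle$ by \eqref{eq:ef}. Proposition~\ref{prop:fkg}(ii) and Lemma~\ref{lem:kappa} yield
\[
\langle g,DL(x)v\rangle=\sum_{f\in B}\Cov_{L_f(x)}(g^f,h_f)\ge c\sum_{f\in B}\ell_f(v)\langle g,\e_f\rangle .
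\]

(iii) Suppose that $\ell_f(\e_{f'})=0$. By Proposition~\ref{prop:fkg}(i), the continuous increasing function $h_f^{1,\e_{f'}}$ is constant. It vanishes at $o$, so for every $a_f$,
\[
\sum_j\int W_f(a_f,b)\,\e_{f'}(b_j)\,\lambda^{\otimes r}(db)=0 .
\]
Since $W_f(a_f,\cdot)$ is increasing, each term is nonnegative, hence zero. By Proposition~\ref{prop:fkg}(i) and continuity, $W_f(a_f,\cdot)$ does not depend on the $f'$-component of any $b_j$.
\end{proof}

By (i), $\e$ is interior to the cone. We write $v\gg0$ if $v$ is interior to the cone, or equivalently if $v\succeq\varepsilon\e$ for some $\varepsilon>0$. By (ii) and the convexity of $\mathcal D$, for $x,y\in\mathcal D$ and $t\ge0$,
\begin{equation}\label{eq:mono}
y\succeq x\quad\Longrightarrow\quad\Phi_t(y)-\Phi_t(x)\succeq\exp(-t)\,(y-x).
\end{equation}
The growth of positive perturbations is measured by
\[
\gamma_x(t)=\ell\big(D\Phi_t(x)\e\big).
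\]
The next lemma is an exponential separation property; compare Pol\'a\v cik and Tere\v s\v c\'ak (1993).

\begin{lemma}\label{lem:sep}
There is $\vartheta\in(0,1)$ such that, for all $x\in\mathcal D$ and $t\ge0$:
\begin{itemize}
\item[(i)] $c\,\gamma_x(t)\,\e\preceq D\Phi_t(x)\e\preceq C\gamma_x(t)\,\e$;
\item[(ii)] if $w\in E$ and neither $D\Phi_t(x)w\gg0$ nor $D\Phi_t(x)w\ll0$, then
\[
\pm D\Phi_t(x)w\preceq C\vartheta^t\gamma_x(t)\|w\|\,\e .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $U(t,s)$ be the evolution operator of $\dot V=DL(\Phi_t(x))V$ on $E$, so that $D\Phi_t(x)=\exp(-t)U(t,0)$. Let $K_0v=\sum_f\ell_f(v)\e_f$. Expand $U$ in iterated integrals and use Lemma~\ref{lem:order}(ii). For $z\succeq0$ we get $U(t,s)z\succeq z$ and
\begin{equation}\label{eq:doeblin}
U(s+1,s)z\succeq\exp(cK_0)z\succeq z+c'\ell(z)\,\e ,
\end{equation}
with $c'>0$. The second inequality holds because the matrix $(\ell_f(\e_{f'}))$ is irreducible.

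Put $V(t)=U(t,0)\e$ and $q(t)=\ell(V(t))$. Then $q$ is increasing, $q(0)>0$, and $q(t+1)\ge(1+c)q(t)$. Hence $\int_0^tq\le Cq(t)$. Lemma~\ref{lem:order}(ii) and \eqref{eq:lip} give in turn
\[
\|V(t)\|_1\le\|\e\|_1+C\int_0^tq\le Cq(t),\qquad
\|V(t)\|\le\|\e\|+C\int_0^t\|V\|_1\le Cq(t).
\]
Thus $V(t)\preceq Cq(t)\e$ and $q(t+1)\le C\|V(t)\|\le Cq(t)$. For $t\ge1$, \eqref{eq:doeblin} gives $V(t)\succeq c\,q(t-1)\e\succeq c\,q(t)\e$. For $t\le1$ we use $V(t)\succeq\e$. This proves (i).

Let $Z(t)=U(t,0)w$, and let $\alpha(t)\le\beta(t)$ be the best constants with $\alpha V\preceq Z\preceq\beta V$. The width $\beta-\alpha$ does not increase, and is initially at most $C\|w\|$. One of the two positive vectors $Z-\alpha V$ and $\beta V-Z$ has $\ell$-value at least $(\beta-\alpha)q(t)/2$. By \eqref{eq:doeblin}, one unit of time later it dominates $c(\beta-\alpha)q(t)\e$, and therefore $c(\beta-\alpha)V(t+1)$. So the width contracts by a fixed factor in each unit of time. Under the assumption of (ii), $\alpha(t)\le0\le\beta(t)$, and the conclusion follows from (i).
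\end{proof}

\begin{definition}
A point $x\in\mathcal D$ is \emph{expanding} if $D\Phi_t(x)\e\gg2\e$ for some $t\ge1$.
\end{definition}

Expanding points form a relatively open set. By Lemma~\ref{lem:sep}(i), $\gamma_x$ is bounded if $x$ is not expanding.

For an integer $T\ge1$, let $\Gamma_T$ be the set of $x\in\mathcal D$ for which there is $t\in[1,T]$ such that
\[
D\Phi_t(z)\e\succeq2\e\quad\text{for all }z\in\mathcal D\text{ with }\|z-x\|<1/T .
\]
These sets are closed and increase with $T$. Every compact set of expanding points has a neighborhood in $\mathcal D$ contained in some $\Gamma_T$.

\subsection{Non convergence: comparison of tilted copies}

Ordered couplings with a perturbed copy were used by Tarr\`es (2004) to exclude unstable behavior of reinforced random walks. Here we use many copies. If they all stayed near expanding points, consecutive copies would separate by a fixed amount, and $\mathcal D$ would be too small to contain them.

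\begin{theorem}\label{th:nonconv}
For the process \eqref{eq:process}, the limit set $\Lambda$ almost surely contains a point that is not expanding.
\end{theorem}

\begin{proof}
Let $\Omega_T\subset A^{\mathbb N}$ be the set of paths whose untilted smoothed curve satisfies $Y(t)\in\Gamma_T$ for all $t\ge T$. It is enough to prove that $\P(\Omega_T)=0$ for each $T$. Suppose that $\P(\Omega_T)=\alpha>0$. Choose $\delta_0>0$ and an integer $m$ with
\begin{equation}\label{eq:m}
\delta_0\|\e\|\le\min\Big(\frac1{2R},\frac1{3T}\Big),\qquad
\frac m2\,\delta_0\exp(-T)>2^{k+1}R .
\end{equation}
Numbers $M$, $\theta$ and $n$ will be chosen large, in this order.

\smallskip
\emph{Step 1: the copies.} For $l=0,\dots,m$, let $\P_l$ be the law of the process with tilt
\[
\tau_s=l\theta n^{-1/2}\e\quad(n\le s<2n),\qquad\tau_s=0\quad\text{otherwise}.
\]
This tilt is admissible for large $n$. It has zero $J$-marginal. We can therefore construct the $m+1$ processes together so that they agree up to time $n$ and have the same $J$-components at all times. At each later stage we draw the common $J$-component first, and then each $B$-component from its own conditional law.

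Let $Y^l$ and $\zeta^l$ be the curve and the error of Lemma~\ref{lem:noise} for copy $l$. By \eqref{eq:smooth}, the curves $Y^l$ have the same $J$-marginal. Let $\hat Y^l$ be the curve computed from the path of copy $l$ by putting $\tau=0$ in \eqref{eq:smooth}. By \eqref{eq:lip}, $\|Y^l-\hat Y^l\|\le Cm\theta n^{-1/2}$, which is at most $1/(3T)$ for large $n$.

\smallskip
\emph{Step 2: all copies can lie in $\Omega_T$.} The density of $\P_l$ with respect to $\P$ is
\[
\prod_{s=n}^{2n-1}\Big(1+\frac{\tau_s(X_{s+1})}{L(\bar x_s)(X_{s+1})}\Big).
\]
Conditioning successively shows that its second moment is at most $\exp(Rm^2\theta^2\|\e\|^2)$, uniformly in $n$. Choose events $\Omega^n$, depending on $X_1,\dots,X_n$, with $\P(\Omega^n\triangle\Omega_T)\to0$. By Cauchy--Schwarz, $\P_l(\Omega^n\triangle\Omega_T)\to0$ as well. The copies agree up to time $n$, so the probability that they all lie in $\Omega_T$ tends to $\alpha$.

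By Lemma~\ref{lem:noise} we can choose $M$, independently of $\theta$ and $n$, so that
\begin{equation}\label{eq:err}
\max_l\sup_{t\ge t_n}\|\zeta^l(t)\|\le Mn^{-1/2}
\end{equation}
with probability at least $1-\alpha/2$. For every $\theta$ and all large $n$, there is thus an outcome for which \eqref{eq:err} holds and all copies lie in $\Omega_T$. Fix such an outcome.

\smallskip
\emph{Step 3: the tilt orders the copies.} Fix $l\ge1$ and put $d=Y^l-Y^{l-1}\in E$. We have $d(t_n)=0$, and on $[t_n,t_{2n}]$,
\[
\dot d=K(t)d-d+\theta n^{-1/2}\e+\zeta^l-\zeta^{l-1},\qquad
K(t)=\int_0^1DL(Y^{l-1}+\sigma d)\,d\sigma .
\]
The operator $K(t)$ preserves the cone, and the equation shows that $\zeta^l-\zeta^{l-1}\in E$. If $\theta\ge2^{k+3}M$, the forcing term dominates $\frac12\theta n^{-1/2}\e$ by Lemma~\ref{lem:order}(i). As $t_{2n}-t_n\ge1/2$, variation of constants gives
\[
d(t_{2n})\succeq\delta_1\e,\qquad\delta_1=\tfrac16\theta n^{-1/2}.
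\]

\emph{Step 4: the gaps grow.} Gronwall's lemma, \eqref{eq:err} and Lemma~\ref{lem:order}(i) give a constant $C_T$ such that, for $u\ge t_{2n}$ and $0\le t\le T$,
\begin{equation}\label{eq:gap}
d(u+t)\succeq\Phi_t(Y^l(u))-\Phi_t(Y^{l-1}(u))-C_TMn^{-1/2}\e .
\end{equation}
Take $\theta\ge12C_TM$ as well, and $n$ so large that $\delta_1\le\delta_0$.

Suppose that $d(u)\succeq\delta\e$ with $\delta\in[\delta_1,\delta_0]$. Let $t\in[1,T]$ be the time attached to $\hat Y^{l-1}(u)\in\Gamma_T$. The segment from $x=Y^{l-1}(u)$ to $x+\delta\e$ lies in $\mathcal D$, within distance $2/(3T)$ of $\hat Y^{l-1}(u)$. By \eqref{eq:mono},
\[
\Phi_t(Y^l(u))\succeq\Phi_t(x+\delta\e)\succeq\Phi_t(x)+2\delta\e .
\]
Then \eqref{eq:gap} gives $d(u+t)\succeq\frac32\delta\e$.

Iterating, we obtain times $u_i\to\infty$, with gaps at most $T$, such that $d(u_i)\succeq\delta_0\e$ for all large $i$. If $n$ is large, \eqref{eq:mono} and \eqref{eq:gap} then give $d(u)\succeq\frac12\delta_0\exp(-T)\e$ for all large $u$. Summing over $l$,
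\[
\frac m2\,\delta_0\exp(-T)\,\e\preceq Y^m(u)-Y^0(u)\preceq2^{k+1}R\,\e .
\]
This contradicts \eqref{eq:m}.
\end{proof}

\section{Application to the convergence of the process}\label{sec:conv}

Until Theorem~\ref{th:main} we keep the assumption that $B$ contains an arrow. Fix an equilibrium $p_J$ of the upstream process, and let $\mathcal E(p_J)$ be the compact set of equilibria with $J$-marginal $p_J$. If $J$ is empty, this is the set of all equilibria. The use of analyticity in the next lemma goes back to Jiang (1991).

\begin{lemma}\label{lem:isolated}
Every point of $\mathcal E(p_J)$ that is not expanding is isolated in $\mathcal E(p_J)$. In particular there are finitely many such points.
\end{lemma}

\begin{proof}
The points of $\mathcal E(p_J)$ that are neither expanding nor isolated form a compact set $\mathcal Z$. Suppose that it contains a point $p_0$, and let $p$ maximize $\ell(\cdot-p_0)$ on $\mathcal Z$. The map $F$ sends $p+E$ analytically into $E$, and $DF(p)=DL(p)-I$ is Fredholm of index zero on $E$.

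Let $w\ne0$ be in its kernel. Then $D\Phi_t(p)w=w$ for all $t$. Since $\gamma_p$ is bounded, Lemma~\ref{lem:sep}(ii) forces $w\gg0$ or $w\ll0$. These conditions define disjoint open sets, so the kernel has dimension at most one. As $p$ is not isolated, the kernel is spanned by some $w\gg0$.

Apply the Lyapunov--Schmidt reduction with the analytic implicit function theorem. Near $p$, the set $\mathcal E(p_J)$ lies on an analytic curve $z(s)$ with $z(0)=p$ and $z'(0)=w$, and on this curve it is the zero set of a real analytic function of $s$. The zeros accumulate at $0$, so $z(s)\in\mathcal E(p_J)$ for all small $s$.

For such $s$, the vector $z'(s)\gg0$ is fixed by $D\Phi_t(z(s))$. Hence $D\Phi_t(z(s))\e$ stays below a fixed multiple of $z'(s)$. At an expanding equilibrium we would have $D\Phi_{jt}\e\succeq2^j\e$ for some $t$ and all $j$. Therefore $z(s)\in\mathcal Z$. Since $\ell(w)>0$, this contradicts the choice of $p$.
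\end{proof}

The following is the analogue, for the last block, of the description of chain transitive sets given by Hirsch (1999) and Bena\"im (2000).

\begin{proposition}\label{prop:dicho}
Suppose that every point of $\Lambda$ has $J$-marginal $p_J$, and that some point of $\Lambda$ is not expanding. Then $\Lambda$ is a single equilibrium.
\end{proposition}

\begin{proof}
For $x\in\Lambda$ we have $F(x)\in E$. If $F(x)\gg0$, then $\Phi_T(x)\gg x$ for small $T>0$. The set $U=\{z\in\Lambda:z\gg x\}$ is then nonempty and relatively open, does not contain $x$, and satisfies $\Phi_T(\overline U)\subset U$ by \eqref{eq:mono}. Theorem~\ref{th:limit} excludes this. It excludes $F(x)\ll0$ in the same way. Since $F(\Phi_t(x))=D\Phi_t(x)F(x)$, Lemma~\ref{lem:sep}(ii) gives
\begin{equation}\label{eq:velocity}
\pm F(\Phi_t(x))\preceq C\vartheta^t\gamma_x(t)\,\e\qquad(x\in\Lambda,\ t\ge0).
\end{equation}

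Let $x\in\Lambda$ be a point that is not expanding. Then $\gamma_x$ is bounded, and by \eqref{eq:velocity} the $\omega$-limit set of $x$ consists of equilibria. If they were all expanding, the orbit of $x$ would eventually stay in some $\Gamma_T$, and $\gamma_x$ would be unbounded. So $\Lambda$ contains an equilibrium $p$ that is not expanding.

As $D\Phi_t(p)\e\preceq C\e$ for all $t$, there is an integer $T$ such that
\[
D\Phi_T(z)\e\ll\vartheta^{-T/2}\e
\]
for $z=p$. The same then holds for all $z\in\mathcal D$ in a closed ball $\mathcal B$ centered at $p$. By Lemma~\ref{lem:isolated} we may assume that $\mathcal B\cap\mathcal E(p_J)=\{p\}$.

If $\Lambda\ne\{p\}$, shrink $\mathcal B$ so that it does not contain $\Lambda$, and let $z\in\partial\mathcal B$ be given by Lemma~\ref{lem:backward}. Let $z_j$ be the point at time $-jT$ on its backward orbit. Then $\gamma_{z_j}(jT)\le\vartheta^{-jT/2}\ell(\e)$, and \eqref{eq:velocity} gives $\pm F(z)\preceq C\vartheta^{jT/2}\e$ for every $j$. Hence $z\in\mathcal E(p_J)$, a contradiction.
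\end{proof}

\begin{theorem}\label{th:main}
Under Hypothesis~\ref{H}, there is a finite set $\mathcal S$ of equilibria, none of them linearly unstable, with the following property. For every law of $X_1$, there is almost surely a point $p\in\mathcal S$ such that $\bar x_n\to p$ weakly and $L(\bar x_n)\to p$ uniformly on $A$.
\end{theorem}

\begin{proof}
We show by induction on $k$ that $y_n$ converges almost surely, in norm, to a point of such a set $\mathcal S$. The case $k=0$ is trivial. By the induction hypothesis, the $J$-marginal of $y_n$ converges to one of finitely many upstream equilibria $p_J$, none linearly unstable.

Suppose that $B$ contains no arrow. Then $L(x)$ depends only on $x_J$. By \eqref{eq:lip}, \eqref{eq:smooth} and Lemma~\ref{lem:noise}, $y_n$ converges to an equilibrium $p$ determined by $p_J$. Moreover $DF(p)=-I$ on $E$.

Suppose that $B$ contains an arrow. By Theorem~\ref{th:nonconv} and Proposition~\ref{prop:dicho}, $y_n$ converges to a point $p\in\mathcal E(p_J)$ that is not expanding. Lemma~\ref{lem:isolated} leaves finitely many possibilities. Since $\gamma_p$ is bounded, $\langle g,D\Phi_t(p)w\rangle$ is bounded in $t$ for all $g\in\mathcal G$ and $w\in E$. Hence $DF(p)$ has no eigenvalue with positive real part on the complexification of $E$.

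In both cases, consider an eigenvector of $DF(p)$ outside the complexification of $E$. Its $J$-marginal is an eigenvector of the upstream Jacobian, with the same eigenvalue. So $p$ is not linearly unstable, and the induction is complete.

Finally, $\tilde x_n\to p$ in $L^1$ by Lemma~\ref{lem:noise}. The law of large numbers for bounded martingale differences, applied to a countable dense subset of $C(A)$, gives $\bar x_n-\tilde x_n\to0$ weakly. Thus $\bar x_n\to p$, and $L(\bar x_n)\to L(p)=p$ uniformly.
\end{proof}

\section{Stochastic fictitious play in supermodular games}\label{sec:games}

\subsection{General setting}

There are $N$ players. The action set $A^i$ of player $i$ is a compact sublattice of a Euclidean space, and the payoff $u^i:A=\prod_jA^j\to\R$ is continuous. Payoffs are extended to mixed strategies by integration.

\begin{definition}
The game is \emph{supermodular} if each $u^i$ is supermodular in $a^i$, and $u^i(\hat a^i,\cdot)-u^i(a^i,\cdot)$ is increasing on $A^{-i}$ whenever $a^i\le\hat a^i$.

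When the action sets are products of finite chains, the game is \emph{strictly supermodular} if every mixed second difference of $u^i$ in two distinct coordinates, at least one of which belongs to player $i$, is positive.
\end{definition}

In stochastic fictitious play the first action profile is arbitrary. Given the past, the players then choose independently, and player $i$ uses at stage $n+1$ a perturbed best response $\br^i(\bar x_n^{-i})$. Here $\bar x_n^{-i}$ is the product of the opponents' empirical distributions. The fixed points of $\br=(\br^1,\dots,\br^N)$ are the \emph{perturbed equilibria}. Their linear stability refers to the equation $\dot x=\br(x)-x$.

\subsection{Logit choice}

Let $\lambda^i$ be a reference measure on $A^i$ as in Hypothesis~\ref{H}(i), and let $\eta_i>0$. The \emph{logit} response is
\[
\br^i(x^{-i})(da^i)\ \propto\ \exp\big(u^i(a^i,x^{-i})/\eta_i\big)\,\lambda^i(da^i).
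\]

\begin{theorem}\label{th:games}
In every supermodular game, and for all $\eta_1,\dots,\eta_N>0$, logit fictitious play converges almost surely to a logit equilibrium. The empirical distributions converge weakly, and the densities of the mixed strategies converge uniformly. The limit belongs to a finite set of equilibria, none of which is linearly unstable.

The same conclusions hold if each player responds to the joint empirical distribution of the opponents.
\end{theorem}

\begin{proof}
Take $\lambda=\bigotimes\lambda^i$. For product beliefs take $r=N$ and
\[
W(a,b_1,\dots,b_N)=\sum_i\eta_i^{-1}u^i\big(a^i,(b_j^j)_{j\ne i}\big).
\]
For joint beliefs take $r=1$ and $W(a,b)=\sum_i\eta_i^{-1}u^i(a^i,b^{-i})$. In both cases Hypothesis~\ref{H} holds and the action profiles follow \eqref{eq:process}, so Theorem~\ref{th:main} applies.

Every $L(x)$ is a product over the players, and $L(\bigotimes x^i)=\bigotimes\br^i(x^{-i})$. So the fixed points of $L$ are the logit equilibria. Differentiating this identity shows that every eigenvalue of $D\br$ at an equilibrium is an eigenvalue of $DL$.
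\end{proof}

\subsection{Other laws of the shocks}

From now on action sets are finite. Let $G$ be a distribution function on $\R$. For a payoff vector $\pi\in\R^m$, let $\Psi(\pi)$ be the law of $\operatorname{argmax}_a(\pi(a)+\varepsilon_a)$, where the $\varepsilon_a$ are i.i.d.\ with law $G$. We call $G$ \emph{regular} if it has a strictly positive density and $\Psi$ is $C^1$ for every $m$. These are the conditions imposed by Hofbauer and Sandholm and by Bena\"im and Faure. The response of player $i$ is $\Psi(u^i(\cdot,x^{-i}))$. The \emph{Gumbel} laws
\[
G(t)=\exp\big(-\exp(-(t-t_0)/\eta)\big)
\]
give the logit response with uniform reference measure.

\begin{theorem}\label{th:gumbel}
For a regular law $G$, the following are equivalent.
\begin{itemize}
\item[(a)] $G$ is a Gumbel law.
\item[(b)] Stochastic fictitious play converges almost surely in every finite supermodular game.
\item[(c)] It converges with positive probability in every two-player strictly supermodular game in which each action set is a product of two finite chains.
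\end{itemize}
\end{theorem}

We use two known facts, valid for regular $G$.
\begin{itemize}
\item[(F1)] The bilinear form $Q_\pi(g,h)=\sum_ag(a)\,(D\Psi(\pi)h)(a)$ is symmetric, vanishes on constants, and is positive definite modulo constants (Hofbauer and Sandholm, 2002, proof of Theorem 2.1).
\item[(F2)] In any finite game, stochastic fictitious play converges to a given linearly unstable perturbed equilibrium with probability zero (Bena\"im and Faure, 2012; Example 3.2, Proposition 3.12 and Lemma 5.2 of the January 2010 arXiv version).
\end{itemize}

The first lemma shows that, unless choice is logit, a stronger incentive for high actions can make some upper set less likely. It relies on the idea of Yellott (1977) that logit is the only such rule that is unaffected by duplicating all alternatives.

\begin{lemma}\label{lem:inverter}
If $G$ is regular and not Gumbel, there are a product of two finite chains, an additive payoff $\pi$ on it, and increasing functions $g,h$ with $Q_\pi(g,h)<0$.
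\end{lemma}

\begin{proof}
Suppose that there are none. On $\{1,\dots,m\}\times\{1,\dots,n\}$ take $\pi_s(i,j)=\alpha_i+sj$, where $\alpha\in\R^m$ is arbitrary. The probability of $\{i\ge i_0\}$ under $\Psi(\pi_s)$ is then increasing in $s$. It is also even in $s$, by the symmetry $j\mapsto n+1-j$. So the law of the chosen $i$ does not depend on $s$.

At $s=0$ this is the choice law for $\alpha$ with shocks of law $G^n$. As $s\to\infty$ it tends to the choice law with shocks of law $G$. Therefore
\[
\P(\varepsilon_i-\varepsilon_1<\alpha_1-\alpha_i,\ 2\le i\le m)
\]
is the same under $G$ and $G^n$, for all $m$ and $\alpha$. Hence the sequence $(\varepsilon_i-\varepsilon_1)_{i\ge2}$ has the same law in both cases. Its empirical distribution converges almost surely to a translate of $G$ in the first case, and of $G^n$ in the second. So $G^n$ is a translate of $G$ for every $n$.

Let $\psi$ be the inverse of the increasing homeomorphism $-\log(-\log G)$. We have shown that $\psi(y+\log n)-\psi(y)$ does not depend on $y$. The numbers $\log n$ generate a dense subgroup of $\R$, so $\psi$ is affine and $G$ is Gumbel.
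\end{proof}

We now turn this negative response into a negative feedback loop, the mechanism behind the examples of Jordan (1993) and Bena\"im and Hirsch (1999).

\begin{proposition}\label{prop:cycle}
Let $G$ be regular, let $\pi$ be supermodular on a finite lattice $A^1$, and let $g,h$ be increasing with $Q_\pi(g,h)<0$. Then some supermodular game on $A^1\times\{-1,1\}^2$ has a unique perturbed equilibrium, and this equilibrium is linearly unstable. All games with sufficiently close payoffs also have a unique, linearly unstable, perturbed equilibrium.
\end{proposition}

\begin{proof}
Write $Q=Q_\pi$ and normalize $Q(g,g)=Q(h,h)=1$, $Q(g,h)=-\beta$. Two nonconstant increasing functions cannot be negatively proportional modulo constants, so $0<\beta<1$ by (F1). The increasing functions
\[
g_1=g,\qquad g_2=g+\beta h,\qquad h_1=\frac{h+\beta g}{\beta(1-\beta^2)},\qquad h_2=\frac h\beta
\]
satisfy $Q(g_1,h_1)=Q(g_2,h_2)=0$, $Q(g_1,h_2)=-1$ and $Q(g_2,h_1)=1$. Subtract constants so that $g_1,g_2$ have mean zero under $\Psi(\pi)$. For $\delta,K>0$ consider the supermodular game
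\[
u^1(a,b)=\pi(a)+\delta\big(b_1h_1(a)+b_2h_2(a)\big),\qquad
u^2(a,b)=\frac K\delta\big(b_1g_1(a)+b_2g_2(a)\big).
\]

Player 1 responds only to the mean $y\in[-1,1]^2$ of $b$. Let $\delta z_j(y)$ be the mean of $g_j$ under this response, and put $|y|=\max(|y_1|,|y_2|)$. Given $\epsilon>0$, for small $\delta$ we have
\begin{equation}\label{eq:rot}
|z_1(y)+y_2|\le\epsilon|y|,\qquad|z_2(y)-y_1|\le\epsilon|y|\qquad(y\in[-1,1]^2).
\end{equation}
Also $Dz(0)$ is the rotation by a right angle.

Let $\phi(t)$ be the mean of $b$ when player 2 faces the payoff $t_1b_1+t_2b_2$. Then
\[
\phi_1(t)=\operatorname{sign}(t_1)\,\P(|Z-Z'|<2|t_1|),
\]
where $Z,Z'$ are independent copies of $\max(\varepsilon_1,\varepsilon_2-2|t_2|)$. This variable lies in a fixed bounded interval with probability at least $1/2$, whatever $t_2$. Cut that interval into pieces of length at most $|t_1|$ and apply Cauchy--Schwarz. With the same argument for $\phi_2$, we find $c_0>0$, depending only on $G$, such that
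\begin{equation}\label{eq:gain}
\operatorname{sign}\phi_j(t)=\operatorname{sign}t_j,\qquad|\phi_j(t)|\ge c_0\min(1,|t_j|).
\end{equation}
In particular $D\phi(0)=c_1I$ with $c_1\ge c_0$. Choose $\epsilon<\min(c_0,1/2)$, then $\delta$ as in \eqref{eq:rot}, and $K>\max(2,2/c_1)$.

Perturbed equilibria correspond to the solutions of $y=\phi(Kz(y))$, and $y=0$ is one. Let $y\ne0$ be another. Then $y_jz_j(y)\ge0$ for $j=1,2$, and \eqref{eq:rot} gives $|y_1y_2|\le\epsilon|y|^2$. So some index $j$ has $|y_j|\le\epsilon|y|$. For this index $|z_j(y)|\ge|y|/2$ by \eqref{eq:rot}. Then \eqref{eq:gain} gives $|y_j|\ge c_0|y|$, a contradiction. The equilibrium is thus unique.

The derivative of $y\mapsto\phi(Kz(y))$ at $0$ has eigenvalues $\pm\mathrm{i}c_1K$. These are the nonzero eigenvalues of $D\br^2\circ D\br^1$. The nonzero eigenvalues of $D\br$ are their four square roots, two of which have real part $\sqrt{c_1K/2}>1$. So the equilibrium is linearly unstable, and $I-D\br$ is invertible there. By the implicit function theorem and compactness, uniqueness and instability persist under small changes of the payoffs.
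\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gumbel}]
Theorem~\ref{th:games} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Suppose that $G$ is not Gumbel, and take the game given by Lemma~\ref{lem:inverter} and Proposition~\ref{prop:cycle}. Add to both payoffs a small positive multiple of the square of the sum of the four coordinates. The game becomes strictly supermodular and still has a unique perturbed equilibrium, which is linearly unstable.

By the law of large numbers for martingales, on the event that the empirical distributions converge, their limit is almost surely a perturbed equilibrium. By (F2) this event has probability zero.
\end{proof}

\begin{example}[Gaussian shocks]
The maximum of two independent standard Gaussian variables has variance less than one. So $\varepsilon_2-\varepsilon_1$ has different laws under $G$ and $G^2$, and Lemma~\ref{lem:inverter} holds with $m=n=2$. Probit fictitious play therefore diverges almost surely in a strictly supermodular game where each of two players makes two binary decisions. Logit fictitious play converges in the same game, at every noise level.
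\end{example}

\begin{example}[A non distributive lattice]
Theorem~\ref{th:games} covers all finite distributive lattices, since they embed in $\{0,1\}^k$. It does not extend to arbitrary abstract lattices. Take the five-element lattice with three incomparable elements $\alpha_1,\alpha_2,\alpha_3$ between a bottom and a top. Let $g$ be the indicator of $\{a\ge\alpha_1\}$, and $h$ that of $\{a\ge\alpha_2\}\cup\{a\ge\alpha_3\}$. Their covariance under the uniform law is $\frac15-\frac25\cdot\frac35<0$, so $Q_0(g,h)<0$ for logit choice. Proposition~\ref{prop:cycle} gives a $5\times4$ supermodular game in which logit fictitious play diverges almost surely.
\end{example}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:noise}}

Let $S_n=n(\bar x_n-\tilde x_n)$, a signed measure of total variation at most $2n$. Its increments
\[
\xi_{n+1}=\delta_{X_{n+1}}-(L(\bar x_n)+\tau_n)\lambda
\]
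have total variation at most $2$ and conditional mean zero.

Let $1\le j\le r$, and let $\varphi$ be a Borel function on $A^j$ with $|\varphi|\le1$. Expand $S_{s+1}^{\otimes j}(\varphi)-S_s^{\otimes j}(\varphi)$. The terms containing $\xi_{s+1}$ exactly once form a martingale difference bounded by $Cs^{j-1}$. The other terms are bounded by $Cs^{j-2}$, and are absent if $j=1$. Summing over $s<n$,
\[
\E\big|(S_n/n)^{\otimes j}(\varphi)\big|\le Cn^{-1/2}.
\]

Now expand $\bar x_n^{\otimes r}=(\tilde x_n+S_n/n)^{\otimes r}$. In each term other than $\tilde x_n^{\otimes r}$, integrate first in the variables carrying $S_n/n$, take absolute values, and use $\tilde x_n\le R$ in the other variables. Fubini's theorem gives
\[
\E\|\pi(\cdot,\bar x_n)-\pi(\cdot,\tilde x_n)\|_1\le Cn^{-1/2}.
\]
The potentials are uniformly bounded, so $\epsilon_n:=\|L(\bar x_n)-L(\tilde x_n)\|_1$ also satisfies $\E\epsilon_n\le Cn^{-1/2}$.

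By \eqref{eq:smooth}, $\|\tilde x_s-y_s\|_1\le s^{-1}\sum_{u<s}\epsilon_u$. Splitting the range $s\ge n$ into dyadic intervals,
\[
\E\sup_{s\ge n}\|\tilde x_s-y_s\|_1\le\sum_{i\ge0}\frac1{2^in}\sum_{u<2^{i+1}n}\E\epsilon_u\le Cn^{-1/2}.
\]
On $(t_n,t_{n+1})$ we have $\dot Y=L(\tilde x_n)+\tau_n-y_n$. Therefore
\[
\zeta(t)=L(\tilde x_n)-L(y_n)+F(y_n)-F(Y(t)),
\]
and \eqref{eq:lip} gives $\|\zeta(t)\|\le C\|\tilde x_n-y_n\|_1+C/n$. \qed

\subsection{Proof of Proposition~\ref{prop:fkg}}

We use the four functions theorem of Ahlswede and Daykin (1978), in the version of Karlin and Rinott (1980, Theorem 2.1). It states that if nonnegative measurable functions on $\R^k$ satisfy
\[
f_1(a)f_2(b)\le f_3(a\vee b)f_4(a\wedge b),
\]
then $\int f_1\int f_2\le\int f_3\int f_4$ for any product of $\sigma$-finite measures.

Let $m$ be the density of $\mu$ with respect to the product measure of Hypothesis~\ref{H}(i), extended by zero outside $A$. It satisfies $m(a)m(b)\le m(a\vee b)m(a\wedge b)$. Adding constants, assume that $g,h\ge0$. We record three classical consequences.
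\begin{itemize}
\item Taking $(gm,hm,ghm,m)$ gives $\Cov_\mu(g,h)\ge0$. The same holds conditionally on one coordinate.
\item The function $g_i(t)=\E[g\mid a_i=t]$ is increasing where the marginal density is positive. For $s<t$, take the slice of $gm$ at $s$, of $m$ at $t$, of $gm$ at $t$, and of $m$ at $s$.
\item If $a,a'$ are independent with law $\mu$, the density of $(-a,a')$ satisfies the same lattice inequality. So increasing functions of $(-a,a')$ are positively correlated.
\end{itemize}
Write $\Delta g=g(a')-g(a)$.

\smallskip
(i) The functions $(\Delta g)_+$ and $\one_{\{a_i\le a_i'\}}$ are nonnegative and increasing in $(-a,a')$. Each indicator has mean at least $1/2$. Hence
\[
[g]_\mu=\E\Big[(\Delta g)_+\prod_i\one_{\{a_i\le a_i'\}}\Big]\ge2^{-k}\,\E(\Delta g)_+\ge2^{-k-1}\,\E|g-\E g| .
\]

(ii) Put $I_i(g)=\E(\Delta g_i)_+$. Conditional covariances given $a_i$ are nonnegative, and $g_i,h_i$ are increasing functions of the same real variable. Therefore
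\begin{equation}\label{eq:c1}
\Cov(g,h)\ge\Cov(g_i,h_i)=\E\big[(\Delta g_i)_+(\Delta h_i)_+\big]\ge I_i(g)\,I_i(h).
\end{equation}
Since the coordinates lie in $[0,1]$,
\begin{equation}\label{eq:c2}
\Cov(g,a_i)=\E\big[(\Delta g_i)_+(a_i'-a_i)_+\big]\le I_i(g).
\end{equation}

Let $\sigma_i(z)=\mu\{a_i\le z_i\}-\mu\{a_i\ge z_i\}$, so that $\Cov(g,\sigma_i)=I_i(g)$. For $z\le z'$, a union bound gives
\[
\rho_\mu(z')-\rho_\mu(z)\le\sum_i\big(\mu\{z_i<a_i\le z_i'\}+\mu\{z_i\le a_i<z_i'\}\big)=\sum_i\big(\sigma_i(z')-\sigma_i(z)\big).
\]
So $\sum_i\sigma_i-\rho_\mu$ is increasing, and its covariance with $g$ is nonnegative. This means that $\sum_iI_i(g)\ge[g]_\mu$.

Choose $i$ and $j$ with $I_i(g)\ge[g]_\mu/k$ and $I_j(h)\ge[h]_\mu/k$. By \eqref{eq:c2}, \eqref{eq:c1} and \eqref{eq:c2} again,
\[
I_i(h)\ge\Cov(h,a_i)\ge I_j(h)\,I_j(a_i)\ge I_j(h)\Cov(a_i,a_j).
\]
Inserting this in \eqref{eq:c1} proves (ii).

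\smallskip
(iii) By \eqref{eq:c1} and \eqref{eq:c2},
\[
\Cov(a_i,a_l)\ge\Cov(a_i,a_j)\Cov(a_j,a_l).
\]
No coordinate is constant, so having positive covariance is an equivalence relation on the coordinates. If $\kappa(\mu)=0$, it has a class $H$ with nonempty complement. Let $s$ and $s'$ be the sums of the coordinates in $H$ and outside $H$. Then $\Cov(s,s')=0$.

Let $\varphi$ and $\varphi'$ be functions of the two groups that are $1$-Lipschitz for the $\ell^1$ distance. The functions $s\pm\varphi$ and $s'\pm\varphi'$ are increasing, hence positively correlated. Adding these inequalities in pairs gives
\[
|\Cov(\varphi,\varphi')|\le\Cov(s,s')=0 .
\]
The two groups are therefore independent. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahlswede, R. and Daykin, D. E. (1978). An inequality for the weights of two families of sets, their unions and intersections. \emph{Z. Wahrsch. Verw. Gebiete} 43.

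Bena\"im, M. (1999). Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709.

Bena\"im, M. (2000). Convergence with probability one of stochastic approximation algorithms whose average is cooperative. \emph{Nonlinearity} 13.

Bena\"im, M. and Faure, M. (2012). Stochastic approximation, cooperative dynamics and supermodular games. \emph{Ann. Appl. Probab.} 22. arXiv:1001.4871.

Bena\"im, M. and Hirsch, M. W. (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. \emph{J. Dynam. Differential Equations} 8.

Bena\"im, M. and Hirsch, M. W. (1999). Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. \emph{Games Econom. Behav.} 29.

Fortuin, C. M., Kasteleyn, P. W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.} 22.

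Fudenberg, D. and Kreps, D. M. (1993). Learning mixed equilibria. \emph{Games Econom. Behav.} 5.

Hirsch, M. W. (1999). Chain transitive sets for smooth strongly monotone dynamical systems. \emph{Dynam. Contin. Discrete Impuls. Systems} 5.

Hofbauer, J. and Sandholm, W. H. (2002). On the global convergence of stochastic fictitious play. \emph{Econometrica} 70.

Jiang, J. (1991). Attractors in strongly monotone flows. \emph{J. Math. Anal. Appl.} 162.

Jordan, J. S. (1993). Three problems in learning mixed-strategy Nash equilibria. \emph{Games Econom. Behav.} 5.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities, I. \emph{J. Multivariate Anal.} 10.

Lahkar, R., Mukherjee, S. and Roy, S. (2023). The logit dynamic in supermodular games with a continuum of strategies: a deterministic approximation approach. \emph{Games Econom. Behav.} 139.

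Milgrom, P. and Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica} 58.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18.

Perkins, S. and Leslie, D. S. (2014). Stochastic fictitious play with continuous action sets. \emph{J. Econom. Theory} 152.

Perkins, S., Mertikopoulos, P. and Leslie, D. S. (2017). Mixed-strategy learning with continuous action sets. \emph{IEEE Trans. Automat. Control} 62.

Pol\'a\v cik, P. and Tere\v s\v c\'ak, I. (1993). Exponential separation and invariant bundles for maps in ordered Banach spaces with applications to parabolic equations. \emph{J. Dynam. Differential Equations} 5.

Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica} 16.

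Tarr\`es, P. (2004). Vertex-reinforced random walk on $\mathbb Z$ eventually gets stuck on five points. \emph{Ann. Probab.} 32.

Topkis, D. M. (1979). Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM J. Control Optim.} 17.

Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{J. Math. Psych.} 15.

\endgroup
\end{document}
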